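# WHEN THE CODERIVATIVE OPTIMALITY CONDITION FOR VARIATIONAL INEQUALITIES EXCLUDES NOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the coderivative optimality condition for control of a strongly monotone variational inequality can hold at every feasible point. It does so for elastoplastic torsion, on any smooth bounded domain of dimension at least two, whenever the cost is a locally Lipschitz function of the state alone. This remains true if the coderivative is defined by norm limits. We also compute the coderivative of the normal cone operator of a Baire typical bounded closed convex set in a separable Hilbert space. At every nonzero normal it is as large as convexity permits.

## 1.1 INTRODUCTION

Let $V$ and $U$ be separable real Hilbert spaces, and let $K\subset V$ and $U_{ad}\subset U$ be nonempty, closed and convex. Let $A\in L(V,V^*)$ be coercive, $B\in L(U,V^*)$ and $f\in V^*$. Let $g:V\to\mathbb R$ and $h:U\to\mathbb R$ be locally Lipschitz. Writing $N_K$ for the normal cone operator, consider the control problem

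$$(P)\qquad \min\ g(y)+h(u)\quad\text{s.t.}\quad u\in U_{ad},\quad v:=Bu+f-Ay\in N_K(y).$$

Under a relative interior assumption on $U_{ad}$, Ye (1999) proved that at a local solution there is $\eta\in V$ with

$$0\in\partial g(y)+A^*\eta+D^*N_K(y,v)(\eta),\tag{1.1}$$
$$0\in\partial h(u)-B^*\eta+N_{U_{ad}}(u).\tag{1.2}$$

Here $\partial$ is the limiting subdifferential and $D^*$ is the Mordukhovich coderivative. She interprets $D^*N_K$ as a second derivative of the indicator function of $K$, taking the place of the formal one in Barbu (1984).

Her theorem assumes nothing about $K$ beyond closedness and convexity. We ask how much it says in that generality. *Can $D^*N_K$ be so large that every feasible pair satisfies (1.1) and (1.2)?*

This happens for a classical variational inequality. Let $\Omega\subset\mathbb R^n$ be a bounded open set with smooth boundary, and put

$$V=H^1_0(\Omega),\qquad K=\{y\in V:\ |\nabla y|\le1\text{ a.e.}\}.\tag{1.3}$$

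For $n=2$ this is the constraint set of elastoplastic torsion. For $y\in K$, we call $\lambda\in L^2(\Omega)$ a *multiplier* for $(y,v)$ if

$$\lambda\ge0,\qquad \lambda(1-|\nabla y|)=0,\qquad v=-\operatorname{div}(\lambda\nabla y).$$

These relations imply $v\in N_K(y)$. We write $D_s^*$ for the smaller coderivative in which weak limits are replaced by norm limits (Definition 2). The main result is as follows.

**Theorem 1** *Let $n\ge2$ and let $K$ be given by (1.3).*

*(a) At every $(y,v)\in\operatorname{gph}N_K$,*
$$D^*_sN_K(y,v)(0)=D^*N_K(y,v)(0)=V^*.$$

*(b) If $(y,v)$ has a multiplier $\lambda$, then $D^*N_K(y,v)(\eta)=V^*$ for every $\eta\in V$ with $\lambda\nabla y\cdot\nabla\eta=0$ a.e. In particular, $D^*N_K(y,0)(\eta)=V^*$ for all $y\in K$ and $\eta\in V$.*

A similar collapse is typical among convex sets. Let $\mathcal K$ be the complete metric space of nonempty bounded closed convex subsets of $V$, with the Hausdorff distance. For every closed convex $K$, the set $D^*N_K(y,v)(\eta)$ is empty unless $\langle v,\eta\rangle=0$ (Proposition 1). The next theorem therefore determines both coderivatives completely at nonzero normals.

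**Theorem 2** *There is a dense $G_\delta$ set of $K\in\mathcal K$ with the following property. For all $(y,v)\in\operatorname{gph}N_K$ with $v\neq0$ and all $\eta$ with $\langle v,\eta\rangle=0$,*

$$D_s^*N_K(y,v)(\eta)=\{\xi\in V^*:\langle\xi,\eta\rangle\ge0\}.\tag{1.4}$$

*If $\dim V<\infty$, this set is also $D^*N_K(y,v)(\eta)$. If $\dim V=\infty$, then*

$$D^*N_K(y,v)(\eta)=V^*.\tag{1.5}$$

In infinite dimensions, curvature bounds do not prevent (1.5). For $0<\kappa<1$, let $\mathcal F_\kappa$ consist of the differentiable functions $\varphi:V\to\mathbb R$ with $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $\kappa$-Lipschitz gradient. It is completely metrizable for uniform convergence on bounded sets. Put

$$K_\varphi=\{y:\tfrac12\|y\|^2+\varphi(y)\le\tfrac12\}.$$

For small $\kappa$ this is a small $C^{1,1}$ perturbation of the unit ball.

**Theorem 3** *Let $\dim V=\infty$ and $0<\kappa<1$. For all $\varphi$ in a dense $G_\delta$ subset of $\mathcal F_\kappa$, the set $K=K_\varphi$ satisfies (1.5) whenever $0\ne v\in N_K(y)$ and $\langle v,\eta\rangle=0$.*

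**Corollary 1** *If $h=0$, then (1.1) and (1.2) can be satisfied*

* *at every feasible pair, for $K$ as in Theorem 1;*
* *at every feasible pair with $y$ on the boundary of $K$, for $K$ as in Theorem 2;*
* *at every feasible pair with $v\ne0$, for $K$ as in Theorem 3.*

*In the first two cases this remains true with $D_s^*$ in place of $D^*$.*

*Now let $h$ be arbitrary, $\dim U<\infty$ and $B$ injective. Then (1.1) and (1.2) can be satisfied at every feasible pair with $v=0$ in the case of Theorem 1. They can be satisfied at every feasible pair with $v\notin B(U)$ in the cases of Theorems 2 and 3, provided $\dim V=\infty$.*

For example, take (1.3) with $A=-\Delta$, $f=0$, a constant load $u\in[0,u_0]$, $g(y)=\|y\|^2$ and $h=0$. For small $u_0$ the gradient constraint is never active, and $(P)$ amounts to minimizing $cu^2$ on $[0,u_0]$ with $c>0$. Yet every $u$ passes the test, including the maximizer.

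For finite systems of smooth inequalities, $D^*N_K$ can be computed under suitable regularity assumptions; see Gfrerer and Outrata (2016). Hintermüller and Surowiec (2011) applied variational analysis to control problems with gradient constraints. The closest results to ours that we know concern pointwise sign constraints. Mehlitz and Wachsmuth (2018) showed that in Lebesgue spaces the limiting normal cone yields only weak stationarity. Harder and Wachsmuth (2018) showed that it is also very large for the obstacle problem in dimension at least two. In those results the enlargement comes from weak limits, and the adjoint equation survives where the constraint is inactive. In Theorem 1(a) the adjoint equation is lost on all of $\Omega$, at every point of the graph, and already under norm limits.

Theorems 2 and 3 are in the spirit of Borwein and Wang (2000) on maximal Clarke subdifferentials and of Zamfirescu (1980) on the curvature of typical convex surfaces. That weak limits can enlarge the coderivative of a Lipschitz map is known; see Mordukhovich (2006, Example 1.35). The proof of Theorem 1 uses laminates, a standard tool for the eikonal equation (Dacorogna and Marcellini (1999)), and an elementary case of the div-curl lemma of Murat (1978).

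Definitions and auxiliary results are collected in §1.2. Theorem 1 is proved in §1.3, and the remaining statements in §1.4.

## 1.2 PRELIMINARIES

Products of Hilbert spaces carry the Euclidean norm. In abstract arguments we identify $V^*$ with $V$.

**Definition 1** Let $S$ be a closed subset of a Hilbert space, $z\in S$ and $\varepsilon\ge0$.

(i) A vector $p$ is an *$\varepsilon$-normal* to $S$ at $z$ if
$$\limsup_{S\ni z'\to z}\frac{\langle p,z'-z\rangle}{\|z'-z\|}\le\varepsilon.$$
For $\varepsilon=0$ it is called a *Fréchet normal*.

(ii) The *limiting normal cone* $N(z;S)$ consists of the weak limits of sequences $p_k$, where $p_k$ is an $\varepsilon_k$-normal at $z_k\in S$, $z_k\to z$ and $\varepsilon_k\to0$. The cone $N_s(z;S)$ consists of the norm limits of such sequences.

**Definition 2** For $(y,v)\in\operatorname{gph}N_K$ we set
$$D^*N_K(y,v)(\eta)=\{\xi:(\xi,-\eta)\in N((y,v);\operatorname{gph}N_K)\}.$$
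The map $D^*_sN_K(y,v)$ is defined in the same way from $N_s$.

**Remark 1** A vector $p$ lies in $N_s(z;S)$ if and only if, for every $\varepsilon>0$, it is an $\varepsilon$-normal at some point within $\varepsilon$ of $z$. Hence, if $z_k\to z$ and $p_k\in N_s(z_k;S)$, then a norm limit of $(p_k)$ lies in $N_s(z;S)$ and a weak limit lies in $N(z;S)$.

**Definition 3** The *critical cone* at $(y,v)\in\operatorname{gph}N_K$ is $C(y,v)=T_K(y)\cap v^\perp$, where $T_K(y)$ is the closure of $\mathbb R_+(K-y)$.

Let $P_K$ be the metric projection. Minty's map $z_K(x)=(P_Kx,\,x-P_Kx)$ is a bijection of $V$ onto $\operatorname{gph}N_K$, and by monotonicity

$$\|z_K(x)-z_K(x')\|\le\|x-x'\|\le\sqrt2\,\|z_K(x)-z_K(x')\|.\tag{1.6}$$

The sign condition in the next proposition goes back to Poliquin and Rockafellar (1998).

**Proposition 1** *Let $K$ be closed and convex, and let $(y,v)\in\operatorname{gph}N_K$.*

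*(a) If $\xi\in D^*N_K(y,v)(\eta)$, then $\langle v,\eta\rangle=0$. If $\xi\in D_s^*N_K(y,v)(\eta)$, then also $\langle\xi,\eta\rangle\ge0$.*

*(b) Suppose that $\langle\xi,d\rangle\le\varepsilon\|d\|$ for all $d\in C(y,v)$, and that $y\pm t\eta\in K$ for some $t>0$. Then $(\xi,-\eta)$ is an $\varepsilon$-normal to $\operatorname{gph}N_K$ at $(y,v)$.*

**Proof.** (a) By passage to the limit, it suffices to show that an $\varepsilon$-normal $(\xi,-\eta)$ at any point $(y,v)$ of the graph satisfies
$$|\langle v,\eta\rangle|\le\varepsilon\|v\|,\qquad\|\xi-\eta\|\le\|\xi+\eta\|+2\varepsilon.$$
The first inequality follows by testing with the points $(y,(1\pm s)v)$. For the second, let $e=\xi-\eta\ne0$ and $(d,w)=(z_K(y+v+se)-(y,v))/s$. Then $d+w=e$ and $\langle d,w\rangle\ge0$, so $\|d-w\|\le\|e\|$. Therefore
$$\langle\xi,d\rangle-\langle\eta,w\rangle=\tfrac12\|e\|^2+\tfrac12\langle\xi+\eta,d-w\rangle\ge\tfrac12\|e\|\big(\|e\|-\|\xi+\eta\|\big).$$
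By (1.6), the left side is at most $(\varepsilon+o(1))\|e\|$ as $s\downarrow0$.

(b) Let $(y_k,v_k)=(y,v)+r_k(d_k,w_k)$ lie in the graph, with $r_k\downarrow0$ and $\|(d_k,w_k)\|=1$. We may assume $d_k\rightharpoonup d$, so that $d\in T_K(y)$ and $\|d\|\le1$. We have
$$\langle v,d_k\rangle\le0\le\langle v_k,d_k\rangle,$$
and these two numbers differ by at most $r_k$. Thus $d\in C(y,v)$ and $\lim\langle\xi,d_k\rangle\le\varepsilon$.

From $\langle v_k,y\pm t\eta-y_k\rangle\le0$ we get $t|\langle v_k,\eta\rangle|\le r_k\langle v_k,d_k\rangle\le r_k^2$. Since $y\pm t\eta\in K$ also gives $\langle v,\eta\rangle=0$, it follows that $\langle w_k,\eta\rangle\to0$. ∎

The following principle is modelled on the theorem of Fort (1951) on generic continuity.

**Proposition 2** *Let $\Gamma$ be a complete metric space and let $\gamma\mapsto K_\gamma\in\mathcal K$ be continuous. Write $S_\gamma=\operatorname{gph}N_{K_\gamma}$. Then every $\gamma$ in a dense $G_\delta$ subset of $\Gamma$ has the following property. If $\gamma_j\to\gamma$, if $p_j$ is a Fréchet normal to $S_{\gamma_j}$ at $z_j$, and if $z_j\to z\in S_\gamma$ and $p_j\to p$ in norm, then $p\in N_s(z;S_\gamma)$.*

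**Proof.** For an open set $O\subset V\times V$, a vector $q\in V\times V$ and $\varepsilon>0$, consider the set of $\gamma$ for which $q$ is an $\varepsilon$-normal to $S_\gamma$ at some point of $O$. Let $\mathcal V(O,q,\varepsilon)$ be its interior.

We claim that $\gamma\in\mathcal V(O,q,\varepsilon)$ whenever $q$ is an $\varepsilon/4$-normal to $S_\gamma$ at a point $z_{K_\gamma}(x_0)\in O$. Put $F_\gamma(x)=\langle q,z_{K_\gamma}(x)\rangle$. Choose $r>0$ so that $O$ contains the ball of radius $2r$ about $z_{K_\gamma}(x_0)$, and so that $F_\gamma\le F_\gamma(x_0)+\varepsilon r/2$ on the closed ball $D$ of radius $r$ about $x_0$.

For sets $K,K'$ at Hausdorff distance $\delta$, adding the two projection inequalities gives
$$\|P_Kx-P_{K'}x\|^2\le\delta\big(\operatorname{dist}(x,K)+\operatorname{dist}(x,K')\big).$$
So for $\gamma'$ near $\gamma$ we have $z_{K_{\gamma'}}(D)\subset O$ and $F_{\gamma'}\le F_{\gamma'}(x_0)+2\varepsilon r/3$ on $D$. Ekeland's principle yields $x_1\in D$ with
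$$F_{\gamma'}(x_1)\ge F_{\gamma'}(x_0)+\tfrac{\varepsilon}{\sqrt2}\|x_1-x_0\|,\qquad F_{\gamma'}(x)\le F_{\gamma'}(x_1)+\tfrac\varepsilon{\sqrt2}\|x-x_1\|\quad(x\in D).$$
Since $2/3<1/\sqrt2$, the point $x_1$ is interior to $D$. By (1.6), $q$ is an $\varepsilon$-normal to $S_{\gamma'}$ at $z_{K_{\gamma'}}(x_1)$. This proves the claim.

Let $O$ run through a countable base, $q$ through a countable dense set, and $\varepsilon$ through the positive rationals. Removing from $\Gamma$ the boundaries of the open sets $\mathcal V(O,q,\varepsilon)$ leaves a dense $G_\delta$ set. Let $\gamma$ belong to it, and let $\gamma_j,z_j,p_j$ be as in the statement.

Given a rational $\varepsilon>0$, choose $O\ni z$ of diameter less than $\varepsilon$ and $q$ with $\|q-p\|<\varepsilon/4$. By the claim, $\gamma_j\in\mathcal V(O,q,\varepsilon)$ for large $j$. As $\gamma$ is not a boundary point of this set, it belongs to it. So $p$ is a $2\varepsilon$-normal to $S_\gamma$ at a point within $\varepsilon$ of $z$, and Remark 1 applies. ∎

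The last two propositions concern (1.3). There we use the norm $\|y\|=\|\nabla y\|_2$, so that $\|\operatorname{div}\sigma\|_{V^*}\le\|\sigma\|_2$. Every element of $V^*$ is the divergence of an $L^2$ field.

**Proposition 3** [Azevedo and Santos (2017), with constant gradient bound] *Let $K$ be given by (1.3), with $\Omega$ smooth and bounded. Let $f\in L^\infty(\Omega)$ and let $y$ solve $f+\Delta y\in N_K(y)$. Then $(y,f+\Delta y)$ has a multiplier in $L^2(\Omega)$.*

The solution depends continuously on $f\in V^*$, and $L^\infty(\Omega)$ is dense in $V^*$. So the points having a multiplier are dense in $\operatorname{gph}N_K$. This is our only use of Proposition 3.

**Proposition 4** *Let $Q\subset\Omega$ be open and $a\in\mathbb R^n$. Let $\chi_\ell\to0$ weakly\* in $L^\infty(\mathbb R^n)$ as $\ell\to0$, where the $\chi_\ell$ are uniformly bounded and invariant under translations along $a$. Then $\operatorname{div}(\chi_\ell1_Q\,a)\to0$ in the norm of $V^*$.*

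**Proof.** Replacing $1_Q$ by $\zeta\in C_c^\infty(Q)$ causes an error of at most a constant times $\|1_Q-\zeta\|_2$. Moreover, $\operatorname{div}(\chi_\ell\zeta a)=\chi_\ell\,a\cdot\nabla\zeta$ tends to zero weakly in $L^2(\Omega)$, hence strongly in $V^*$. ∎

## 1.3 PROOF OF THE THEOREM ON THE TORSION SET

The idea is to add fine zigzags of slope one to the state. They force critical directions to be nearly constant along lines of our choice. They cost little energy where $|\nabla y|$ is close to one, and elsewhere we confine them to thin layers.

**Lemma 1** *Let $P\subset\Omega$ be an open convex polytope, let $|b|<1$, and let $e$ be a unit vector. There are Lipschitz functions $\phi_j$ vanishing outside $P$, and open sets $E_j$ increasing to $P$, such that:*

*(i) $|b+\nabla\phi_j|\le1$ a.e. in $P$, with equality a.e. in $E_j$;*

*(ii) $\int_P|\nabla\phi_j|^2\le(1-|b|^2)|P|$;*

*(iii) if, along a subsequence, $d_j\rightharpoonup d$ in $V$ and $(b+\nabla\phi_j)\cdot\nabla d_j=0$ a.e. in $E_j$, then $e\cdot\nabla d=0$ a.e. in $P$.*

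**Proof.** Choose $t>0$ with $|b+te|+|b-te|=2$. Neither term vanishes, because $|b|<1$. Put $\theta_\pm=|b\pm te|/2$ and $a_\pm=(b\pm te)/|b\pm te|$. Then
$$\theta_++\theta_-=1,\qquad\theta_+a_++\theta_-a_-=b,\qquad\theta_+a_+-\theta_-a_-=te.$$
The vector $m=a_+-a_-$ is nonzero, and $a_+=b+\theta_-m$, $a_-=b-\theta_+m$.

Let $\psi$ be the continuous $1$-periodic function with $\psi(0)=0$, slope $\theta_-$ on $(0,\theta_+)$ and slope $-\theta_+$ on $(\theta_+,1)$. Thus $0\le\psi\le1$. On $P$ define
$$\phi_j(x)=\min\{j^{-1}\psi(j\,m\cdot x),\ (1-|b|)\operatorname{dist}(x,\partial P)\},$$
and let $E_j=\{x\in P:(1-|b|)\operatorname{dist}(x,\partial P)>1/j\}$. Then (i) holds. Property (ii) follows from (i) and $\int_P\nabla\phi_j=0$.

Define a field $\tau_j$ to be $a_+$ where $\psi'(j\,m\cdot x)>0$, and $-a_-$ elsewhere. It is divergence free, since $(a_++a_-)\cdot m=0$. It converges weakly\* to $te$, and on $E_j$ it is parallel to $b+\nabla\phi_j$. For $\zeta\in C_c^\infty(P)$ and large $j$ we therefore have
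$$0=\int\zeta\,\tau_j\cdot\nabla d_j=-\int d_j\,\tau_j\cdot\nabla\zeta\ \longrightarrow\ -t\int d\;e\cdot\nabla\zeta,$$
because $d_j\to d$ in $L^2$. This proves (iii). ∎

In the next lemma a *box* is an open rectangular parallelepiped of any orientation. We write $\{s\}$ for the fractional part of a real number $s$.

**Lemma 2** *Let $n\ge2$, and let $w\in V$ satisfy $\|\nabla w\|_\infty<1$. Let $Z\subset\Omega$ be a finite union of disjoint boxes, on each of which $w$ is affine. Let a function $\mu\ge0$ and a vector field $\rho$ be constant on each box and zero outside $Z$. For every $\varepsilon>0$ there is $(y',v')\in\operatorname{gph}N_K$ such that $y'=w$ outside $Z$ and*

$$\|y'-w\|^2\le\int_{\{\mu>0\}}(1-|\nabla w|^2)+\varepsilon,\tag{1.7}$$

$$\|v'+\operatorname{div}(\mu\nabla w)\|_{V^*}\le\Big(\int\mu^2(1-|\nabla w|^2)\Big)^{1/2}+\varepsilon,\tag{1.8}$$

$$\int\rho\cdot\nabla d\le\varepsilon\|d\|\qquad\forall d\in C(y',v').\tag{1.9}$$

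**Proof.** For each box $R$ choose a unit vector $e_R$ with $\rho=|\rho|e_R$ on $R$. Choose also a unit vector $\nu_R\perp e_R$, which is possible since $n\ge2$. Fix $\alpha\in(0,1)$ with $\alpha|\Omega|<\varepsilon$. For $\ell>0$, set

* $R_\ell=R$ and $\rho_\ell=\rho$ on $R$, if $\mu>0$ on $R$;
* $R_\ell=\{x\in R:0<\{\nu_R\cdot x/\ell\}<\alpha\}$ and $\rho_\ell=\alpha^{-1}1_{R_\ell}\,\rho$ on $R$, if $\mu=0$ on $R$.

Put $\rho_\ell=0$ outside $Z$. By Proposition 4, we can fix $\ell$ so small that $\|\operatorname{div}(\rho-\rho_\ell)\|_{V^*}<\varepsilon$ and that the sets $R_\ell$ of the second kind have total measure less than $\varepsilon$.

Each $R_\ell$ is a finite disjoint union of open convex polytopes. Apply Lemma 1 in each of them, with $b=\nabla w|_R$ and $e=e_R$. Let $y_j$ be $w$ plus the sum of the resulting functions $\phi_j$, and let $E_j$ now denote the union of the resulting sets. Put
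$$v_j=-\operatorname{div}\big((\mu+1/j)1_{E_j}\nabla y_j\big).$$
Then $y_j\in K$, and $(\mu+1/j)1_{E_j}$ is a multiplier for $(y_j,v_j)$. Lemma 1(ii) gives (1.7) for every $j$. It also gives (1.8) for large $j$, since
$$\|v_j+\operatorname{div}(\mu\nabla w)\|_{V^*}\le\|\mu\nabla(y_j-w)\|_2+\|\mu1_{\Omega\setminus E_j}\|_2+|\Omega|^{1/2}/j.$$

Every $d\in T_K(y_j)$ satisfies $\nabla y_j\cdot\nabla d\le0$ a.e. in $E_j$, because $|\nabla y_j|=1$ there. If also $\langle v_j,d\rangle=0$, then equality holds a.e. in $E_j$.

Suppose that (1.9) fails for infinitely many $j$. Along a subsequence there are then unit vectors $d_j\in C(y_j,v_j)$ with $\int\rho\cdot\nabla d_j>\varepsilon$ and $d_j\rightharpoonup d$. Lemma 1(iii) shows that $\rho_\ell\cdot\nabla d=0$ a.e. Hence
$$\varepsilon\le\int(\rho-\rho_\ell)\cdot\nabla d<\varepsilon,$$
a contradiction. So $(y_j,v_j)$ has all the required properties for large $j$. ∎

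**Proof of Theorem 1.** Let $(y,v)$ have a multiplier $\lambda$, and let $\eta\in V$ satisfy $\lambda\nabla y\cdot\nabla\eta=0$. Let $\xi=-\operatorname{div}\rho$ be any element of $V^*$, with $\rho\in L^2(\Omega;\mathbb R^n)$.

*Step 1: piecewise affine data.* There are continuous piecewise affine functions $w_k,\eta_k$, with finitely many pieces and compact support in $\Omega$, such that
$$w_k\to y,\quad\eta_k\to\eta\quad\text{in }V,\qquad\|\nabla w_k\|_\infty<1.$$
To obtain $w_k$, mollify $(1-\delta)\operatorname{sign}(y)(|y|-\delta)^+$ for small $\delta>0$, and interpolate on a fine regular triangulation.

For each $k$ choose finitely many disjoint open cubes in $\Omega$, of diameter less than $1/k$, on each of which $w_k$ and $\eta_k$ are affine. Choose them to cover $\Omega$ up to measure $1/k$. Let $\lambda_k$ and $\rho_k$ equal the averages of $\lambda$ and $\rho$ on each cube, and zero elsewhere. Then $\lambda_k\to\lambda$ and $\rho_k\to\rho$ in $L^2$.

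On $\{\lambda>0\}$, both $1-|\nabla w_k|^2$ and $\nabla w_k\cdot\nabla\eta_k$ tend to zero in measure. Take $\delta_k\in(0,\frac12)$ with $\delta_k\to0$. Reset $\lambda_k$ to zero on those cubes where either quantity exceeds $\delta_k$ in absolute value. If $\delta_k$ tends to zero slowly enough, we still have $\lambda_k\to\lambda$ in $L^2$. Now

$$1-|\nabla w_k|^2\le\delta_k\quad\text{and}\quad|\nabla w_k\cdot\nabla\eta_k|\le\delta_k\quad\text{on }\{\lambda_k>0\},\tag{1.10}$$

and $-\operatorname{div}(\lambda_k\nabla w_k)\to v$ in $V^*$.

*Step 2: proof of (a).* Take $\eta=\eta_k=0$, and apply Lemma 2 to $w_k,\lambda_k,\rho_k$ with $\varepsilon=1/k$. By (1.7), (1.8) and (1.10), the resulting points converge to $(y,v)$. By (1.9) and Proposition 1(b), $(-\operatorname{div}\rho_k,0)$ is a $1/k$-normal at the $k$th point. These vectors converge in norm to $(\xi,0)$.

This proves (a) at points with a multiplier. Such points are dense in the graph, so Remark 1 gives (a) everywhere.

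*Step 3: flattening $\eta_k$.* For (b), we make $\eta_k$ constant on many small boxes and move $\lambda_k$ and $\rho_k$ onto those boxes. Fix $k$ and one of its cubes $Q$. Write $b=\nabla w_k$ and $c=\nabla\eta_k$ on $Q$.

If $\lambda_k>0$ on $Q$, take orthonormal coordinates with the first axis along $b$, and put $\alpha_1=\delta_k$. Then (1.10) gives $c_1^2\le2\delta_k^2$. If $\lambda_k=0$ on $Q$, take any orthonormal coordinates and put $\alpha_1=\frac12$. In both cases put $\alpha_i=\frac12$ for $i\ge2$.

Let $\pi_i:\mathbb R\to\mathbb R$ be continuous, with $\pi_i(0)=0$, slope $1/\alpha_i$ on $(0,\alpha_i)+\mathbb Z$, and slope zero elsewhere. Then $|\pi_i(s)-s|\le1$. For $\ell>0$ define on $Q$
$$\zeta_\ell=\min\{1,\ell^{-1/2}\operatorname{dist}(\cdot,\partial Q)\},\qquad \eta_{k,\ell}=\eta_k+\zeta_\ell\sum_{i=1}^n c_i\big(\ell\pi_i(x_i/\ell)-x_i\big).$$
The conditions $\{x_i/\ell\}>\alpha_i$ for all $i$ define a periodic family of boxes, of density $\beta=\prod_i(1-\alpha_i)\ge2^{-n}$. Let $Z_\ell$ be the union of those boxes that lie in $\{x\in Q:\zeta_\ell(x)=1\}$. Then $\nabla\eta_{k,\ell}=0$ on $Z_\ell$. On $Q$ put
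$$\rho_{k,\ell}=\beta^{-1}1_{Z_\ell}\,\rho_k,\qquad\mu_{k,\ell}=2^{n-1}1_{Z_\ell}\,\lambda_k.$$
Do this in every cube. Outside the cubes put $\eta_{k,\ell}=\eta_k$, $\rho_{k,\ell}=0$ and $\mu_{k,\ell}=0$. The function $\eta_{k,\ell}$ is Lipschitz and belongs to $V$.

Let $\ell\to0$ with $k$ fixed. Then $\eta_{k,\ell}\to\eta_k$ uniformly, the gradients remain bounded, and the set where $\zeta_\ell\ne1$ has measure tending to zero. Where $\zeta_\ell=1$, the gradient of $\eta_{k,\ell}$ is periodic, with mean square $\sum_ic_i^2/\alpha_i\le2|c|^2+2\delta_k$. Consequently

$$\eta_{k,\ell}\rightharpoonup\eta_k,\qquad\limsup_{\ell\to0}\|\eta_{k,\ell}\|^2\le2\|\eta_k\|^2+|\Omega|.\tag{1.11}$$

By periodicity we also have

$$\rho_{k,\ell}\rightharpoonup\rho_k\ \text{ in }L^2,\qquad\|\rho_{k,\ell}\|_2\le2^n\|\rho_k\|_2.\tag{1.12}$$

In a cube $Q$ with $\lambda_k>0$, let $T_\ell$ be the set defined by $\{x_i/\ell\}>\frac12$ for all $i\ge2$. It has density $2^{1-n}$ and is invariant under translations along $b$. So Proposition 4 applies to $\chi_\ell=2^{n-1}1_{T_\ell}-1$. Moreover, $Z_\ell\subset T_\ell$ and $|Q\cap T_\ell\setminus Z_\ell|\to2^{1-n}\delta_k|Q|$. It follows that

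$$\limsup_{\ell\to0}\big\|\operatorname{div}\big((\mu_{k,\ell}-\lambda_k)\nabla w_k\big)\big\|_{V^*}\le2^n\sqrt{\delta_k}\,\|\lambda_k\|_2.\tag{1.13}$$

*Step 4: proof of (b).* The bounds in (1.11) and (1.12) are uniform in $k$, and the weak topologies are metrizable on bounded sets. So we can choose $\ell=\ell_k$ such that the corresponding functions $\tilde\eta_k,\tilde\rho_k,\tilde\mu_k$ satisfy
$$\tilde\eta_k\rightharpoonup\eta,\qquad\tilde\rho_k\rightharpoonup\rho,\qquad-\operatorname{div}(\tilde\mu_k\nabla w_k)\to v\ \text{ in }V^*,$$
the last by (1.13).

Apply Lemma 2 to $w_k,\tilde\mu_k,\tilde\rho_k$, with $\varepsilon=1/k$ and with $Z$ the union of the small boxes. By (1.10) and $\tilde\mu_k\le2^{n-1}\lambda_k$, the resulting points $(y_k,v_k)$ converge to $(y,v)$.

On $Z$ we have $\nabla\tilde\eta_k=0$. Almost everywhere outside $Z$ we have $|\nabla y_k|\le\|\nabla w_k\|_\infty<1$. Since $\tilde\eta_k$ is Lipschitz, $y_k\pm t\tilde\eta_k\in K$ for small $t>0$. By (1.9) and Proposition 1(b), $(-\operatorname{div}\tilde\rho_k,-\tilde\eta_k)$ is a $1/k$-normal at $(y_k,v_k)$. These vectors converge weakly to $(\xi,-\eta)$, so $\xi\in D^*N_K(y,v)(\eta)$. The last assertion of (b) is the case $\lambda=0$. ∎

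**Remark 2** The restriction $n\ge2$ is necessary. Let $n=1$, and let $(\xi_k,-\eta_k)$ be $\varepsilon_k$-normals at $(y_k,v_k)\to(0,0)$, with $\varepsilon_k\to0$ and $\xi_k\rightharpoonup\xi$. Suppose that $d_k\in V$ has a bounded derivative which vanishes where $|y_k'|>\frac12$. Then $(y_k\pm td_k,v_k)$ lies in the graph for small $t$, so $|\langle\xi_k,d_k\rangle|\le\varepsilon_k\|d_k\|$. The measure of $\{|y_k'|>\frac12\}$ tends to zero, so every $d\in V$ is a norm limit of such $d_k$. Hence $\xi=0$.

**Remark 3** For $v\ne0$, Theorem 1 does not determine the exact domain of $D^*N_K(y,v)$. Corollary 1 does not require it.

## 1.4 PROOF OF THE THEOREMS ON TYPICAL SETS

**Proof of Theorem 2.** Let $K$ belong to the dense $G_\delta$ set given by Proposition 2 for $\Gamma=\mathcal K$. Let $0\ne v\in N_K(y)$ and $\eta\perp v$.

Suppose first that $\langle\xi,\eta\rangle>0$ or $\eta=0$. Put $M=\eta\otimes\eta/\langle\xi,\eta\rangle$ in the first case and $M=0$ in the second. Then $M$ is symmetric and positive semidefinite, with $Mv=0$ and $M\xi=\eta$. With $\hat v=v/\|v\|$ and $s>0$, the function
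$$\sigma_s(w)=\langle y,w\rangle+\big(s^2\langle\hat v,w\rangle^2+s\|v\|\langle Mw,w\rangle\big)^{1/2}$$
is the support function of a filled ellipse or a segment, which shrinks to $y$ as $s\to0$. Let $K_s$ be the closed convex hull of this set and $K$. Then $K_s\to K$ in $\mathcal K$.

The value $\sigma_s(v)=\langle y,v\rangle+s\|v\|$ exceeds the value at $v$ of the support function of $K$, which is continuous. So the support function of $K_s$ equals $\sigma_s$ near $v$. For $w$ near $v$ we thus have $w\in N_{K_s}(x)$ if and only if $x=\nabla\sigma_s(w)$. Differentiation gives
$$\nabla\sigma_s(v)=y+s\hat v,\qquad\nabla^2\sigma_s(v)=M.$$
Since $\langle\xi,Mw\rangle=\langle\eta,w\rangle$ for all $w$, the vector $(\xi,-\eta)$ is a Fréchet normal to $\operatorname{gph}N_{K_s}$ at $(y+s\hat v,v)$. Proposition 2 gives $\xi\in D_s^*N_K(y,v)(\eta)$.

If $\langle\xi,\eta\rangle=0$ and $\eta\ne0$, apply this to $\xi+\eta/k$ and use Remark 1. Together with Proposition 1(a), this proves (1.4). In finite dimensions $D^*=D_s^*$.

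Finally, let $\dim V=\infty$ and let $\xi$ be arbitrary. Take an orthonormal sequence $(e_k)$ orthogonal to $v,\xi,\eta$, and a number $L$ with $L^2>|\langle\xi,\eta\rangle|$. By (1.4),
$$\xi+Le_k\in D_s^*N_K(y,v)(\eta+Le_k).$$
Since $e_k\rightharpoonup0$, Remark 1 yields (1.5). ∎

**Proof of Theorem 3.** The function $G_\varphi=\frac12\|\cdot\|^2+\varphi$ is convex and vanishes at $0$. All the sets $K_\varphi$ lie in the ball of radius $(1-\kappa)^{-1/2}$. If $|\varphi-\tilde\varphi|\le s$ on that ball, convexity gives $(1+2s)^{-1}K_\varphi\subset K_{\tilde\varphi}$. So $\varphi\mapsto K_\varphi$ is continuous. Let $\varphi$ belong to the dense $G_\delta$ set of Proposition 2.

Let $0\ne v\in N_{K_\varphi}(y)$, so that $G_\varphi(y)=\frac12$ and $v=t\nabla G_\varphi(y)$ with $t>0$. We claim that for every $\eta\perp v$ and every symmetric operator $H$ with $\|H\|<\kappa$,

$$t(I+H)\eta\in D^*_sN_{K_\varphi}(y,v)(\eta).\tag{1.14}$$

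Take a small $\delta>0$ with $\|H\|\le(1-\delta)\kappa$. Let $y_\delta$ be the boundary point of $K_{(1-\delta)\varphi}$ on the ray through $y$, so that $y_\delta\to y$ as $\delta\to0$. Let $q$ be the quadratic function with Hessian $H$ whose value and gradient at $y_\delta$ agree with those of $(1-\delta)\varphi$. Writing $r=\|x-y_\delta\|$ and $R=q-(1-\delta)\varphi$, we have
$$|R(x)|\le\kappa r^2,\qquad\|\nabla R(x)\|\le2\kappa r.$$

Choose a smooth $\chi:V\to[0,1]$, equal to one near $y_\delta$ and to zero for $r\ge\delta$, with
$$\|\nabla\chi\|\le\frac{\delta}{5r},\qquad\|\nabla^2\chi\|\le\frac{\delta}{5r^2}.$$
A sufficiently slowly varying function of $\log r$ will do. Put $\varphi_\delta=(1-\delta)\varphi+\chi R$. Its gradient
$$\nabla\varphi_\delta=(1-\chi)(1-\delta)\nabla\varphi+\chi\nabla q+R\nabla\chi$$
has pointwise Lipschitz constant at most
$$(1-\delta)\kappa+2\|\nabla\chi\|\,\|\nabla R\|+|R|\,\|\nabla^2\chi\|\le\kappa.$$
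For small $\delta$ the function $\chi$ vanishes near the origin. Hence $\varphi_\delta\in\mathcal F_\kappa$, and $\varphi_\delta\to\varphi$ as $\delta\to0$.

We have $G_{\varphi_\delta}(y_\delta)=\frac12$ and $v_\delta:=t\nabla G_{\varphi_\delta}(y_\delta)\to v$. Near $(y_\delta,v_\delta)$ the graph of $N_{K_{\varphi_\delta}}$ is a smooth manifold. Its tangent space at that point is
$$\{(d,\ t(I+H)d+sv_\delta):d\perp v_\delta,\ s\in\mathbb R\}.$$
Let $\eta_\delta$ be the projection of $\eta$ onto $v_\delta^\perp$. Then $(t(I+H)\eta_\delta,-\eta_\delta)$ is a Fréchet normal there, and $\eta_\delta\to\eta$. Proposition 2 gives (1.14).

Now let $\xi$ be arbitrary. Put $a=\xi/t-\eta$ and choose $L>\|a\|/\kappa$. Take an orthonormal sequence $(e_k)$ orthogonal to $v,\eta,a$. The operators $H_k=(a\otimes e_k+e_k\otimes a)/L$ have norm $\|a\|/L<\kappa$, and
$$t(I+H_k)(\eta+Le_k)=\xi+t\big(L+\langle a,\eta\rangle/L\big)e_k\rightharpoonup\xi.$$
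Apply (1.14) to $H_k$ and $\eta+Le_k$. Remark 1 then gives (1.5). ∎

**Remark 4** In Theorem 3, $C^{1,1}$ cannot be improved to $C^2$. If $\varphi$ is $C^2$, the graph is a $C^1$ manifold near each $(y,v)$ with $v\ne0$. Then $D^*N_{K_\varphi}(y,v)(\eta)$ is the line $t\nabla^2G_\varphi(y)\eta+\mathbb Rv$ for $\eta\perp v$.

**Proof of Corollary 1.** A locally Lipschitz function on a Hilbert space has a nonempty limiting subdifferential at every point (Mordukhovich (2006, Corollary 2.25)). So (1.1) holds for any $\eta$ at which the coderivative equals $V^*$.

If $h=0$, then $\eta=0$ satisfies (1.2), and Theorems 1–3 apply. The only case not directly covered is that of Theorem 2 with $v=0$ and $y$ on the boundary of $K$. There, choose $x_k\notin K$ with $x_k\to y$. The points $z_K(x_k)$ have nonzero second component and converge to $(y,0)$. By (1.4) and Remark 1, $D_s^*N_K(y,0)(0)=V^*$.

Now let $\dim U<\infty$ and let $B$ be injective. If $v=0$ or $v\notin B(U)$, then $B^*$ maps $v^\perp$ onto $U$. Indeed, a vector $u'$ orthogonal to the image satisfies $Bu'\in\mathbb Rv$, and hence $u'=0$. So (1.2) has a solution $\eta\in v^\perp$. By Theorem 1(b) or (1.5), this $\eta$ also satisfies (1.1). ∎
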